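# On the Benefit of Retargeting for the Coevolutionary Model of Actions and Opinions on Erdős–Rényi Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to reverse a consensus of coevolving actions and opinions by broadcasting to a target set of agents. A recent controller starts from a smallest sufficient target set and then only removes targets. We determine how much is gained by admitting new targets, for identical agents and on/off broadcasts on an Erdős–Rényi network. For a fixed edge probability, the following holds with high probability. The least number of simultaneous targets that succeeds for every activation sequence with a given window is $\rho n-(27/4)^{1/3}\sigma+O(\sqrt{n\log n})$, where $\rho$ and $\sigma=\Theta(n^{2/3})$ are explicit. The second term is $(3/2)^{2/3}$ times that of a constant input. Under synchronous activation, this gain requires some actions to switch back. We also find the optimal total effort, up to constant factors, for budgets up to $\rho n$ that exceed the feasibility threshold by a large multiple of $\sqrt{n\log n}$. Here activation is synchronous or independently random, and success is required within $n^2$ steps. At the budget of a smallest constant target set, every law that only removes targets spends $\Omega(n^{7/6}/\sqrt{\log n})$, whereas the optimum is $\Theta(n\log n)$.

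## I. Introduction

People who choose between two behaviors respond both to what their peers do and to what their peers think. The coevolutionary model of actions and opinions [1], [2] describes this by a network game in which each agent revises a binary action and a continuous opinion together. A basic control question is how to move the population from one consensus to the opposite one.

For permanently controlled agents, this question was studied in [3], [4], where the complete graph is solved and finding a smallest control set is shown to be NP-complete. Raineri, Ye and Zino [5] replace direct control with a broadcast and charge for every target at every step. Their closed-loop law starts from a smallest constant target set, sought with the method of [6], and removes targets when this cannot make an action switch back. They prove that it costs no more than the constant input, and they report savings of about 5% on Erdős–Rényi networks. They leave open whether adding targets, or timing the input, saves more.

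For threshold dynamics, Soltani, Zehmakan and Hushmandi [7] constructed graphs on which seeding at several times is asymptotically cheaper than seeding once. The closest work on random graphs concerns a single seed set. It includes random seeds under the majority rule [8], optimal seeds for fixed thresholds [9], and cavity-method predictions with and without a deadline [10]. These works do not bound what can be achieved on a random graph by an input that changes at every step.

We answer the question of [5] for identical agents and on/off inputs on Erdős–Rényi networks with mean degree at least $\log^4n$ and edge probability bounded away from one. In this summary the edge probability is fixed, and all statements hold with high probability. As a baseline, a constant input needs $\rho n-3^{1/3}\sigma+O(\sqrt{n\log n})$ targets, with $\sigma=\Theta(n^{2/3})$.

Our contribution concerns time-varying inputs and has three parts. First, if success is required for all activation sequences with a given window, retargeting replaces $3^{1/3}$ by $(27/4)^{1/3}$, and no law does better (Theorem 2). Second, under synchronous or independent random activation, we find the trade-off between budget and effort. With $s$ targets more than the respective threshold, the optimal effort is
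$$\Theta\big(n\log n+n\,\sigma/s\big)\ \text{ if targets are only removed},\qquad \Theta\big(n\log n+n\sqrt{\sigma/s}\,\big)\ \text{ in general}$$
(Theorems 1 and 3). This holds when $s$ exceeds a large multiple of $\sqrt{n\log n}$, the budget is at most $\rho n$, and success within $n^2$ steps is required with probability $1/2$. Third, under synchronous activation, a law that keeps the actions monotone cannot improve on $3^{1/3}$, even if it adds targets (Theorem 4). All lower bounds cover closed-loop laws, and the laws that match them are open-loop.

## II. Model and Problem Statement

*Notation.* Let $[j]=\{1,\dots,j\}$ and $I_m=[\lceil mn\rceil]$. For $v,w\in\mathbb R^n$ we write $\bar v=\frac1n\sum_iv_i$, $\langle v,w\rangle=\frac1n\sum_iv_iw_i$ and $\|v\|^2=\langle v,v\rangle$. Inequalities, absolute values and positive parts $(\cdot)_+$ are entrywise. Scalars are identified with constant vectors, and $1_U$ is the indicator of a set $U$.

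### A. Coevolutionary Model with Broadcasting

**Assumption 1.** Both network layers equal the random graph $G(n,p)$ on $[n]$, where $d:=np\ge\log^4n$ and $p\le p_0<1$. Its adjacency matrix is $B$, and $W$ is $B$ with rows normalized to sum to one. All agents have the same fixed parameters $\lambda\in(0,1)$ and $\beta\in(0,1]$. With $\mu:=1-\lambda$, they satisfy $\theta:=(1-\beta)/(2\beta\mu)<1$.

Agent $i$ has an action $x_i\in\{-1,1\}$ and an opinion $y_i\in[-1,1]$, both initially $-1$. At time $t$, the message $+1$ is broadcast to a target set $C(t)$, and the agents in a set $R(t)$ update as in [5, Proposition 1]. Put $v_i=1$ if $i\in C(t)$, and $v_i=(Wy)_i$ otherwise. An active agent takes as its action the sign of $2\beta\mu v_i+(1-\beta)(Wx)_i$, keeping its action in case of a tie. It then sets $y_i=\mu v_i+\lambda x_i$. If $\theta\ge1$, no action ever changes, so the condition $\theta<1$ only excludes infeasible instances.

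We use the state $z=(\xi,\eta)$, with $\xi=(1+x)/2$ and $\eta=(1+y)/2$, so that $z(0)=0$. The *response* $\hat z=(\hat\xi,\hat\eta)$ lists the values that the agents would take if active. A targeted agent has $\hat z_i=(1,1)$. For any other agent,
$$\hat\xi_i=\begin{cases}1&\text{if }(W(\eta+\theta\xi))_i>\frac{1+\theta}2,\\ 0&\text{if }(W(\eta+\theta\xi))_i<\frac{1+\theta}2,\\ \xi_i&\text{otherwise},\end{cases}\qquad \hat\eta_i=\mu(W\eta)_i+\lambda\hat\xi_i .\tag{1}$$
We call $i$ *willing* if $(W(\eta+\theta\xi))_i\ge(1+\theta)/2$, and we write $N(t)$ for the set of willing agents at time $t$.

We consider the two activation mechanisms of [5]. In a *window sequence*, every agent is active at least once in any $T$ consecutive steps. Under *random activation*, each agent is active at each step independently with a fixed probability $\alpha\in(0,1]$. Synchronous activation is the case $\alpha=1$, and it is a window sequence for every $T$.

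### B. Problem Statement

A *control law* chooses $C(t)$, possibly at random, knowing the network, the parameters, the current state and the whole past, but not $R(t)$. It *succeeds* if $\xi(t)=1$ for all large $t$. It has *budget* $k$ if $|C(t)|\le k$ for all $t$, and its *effort* is $\sum_t|C(t)|$. It is *release-only* if $C(t+1)\subseteq C(t)$ for all $t$. Both laws in [5] are release-only.

**Definition 1.** Under random activation, $J_{\rm all}(k)$ is the least $J$ such that some law with budget $k$ has, with probability at least $1/2$, effort at most $J$ and $\xi(t)=1$ for all $t\ge n^2$. We define $J_{\rm rel}(k)$ in the same way for release-only laws. The value is $\infty$ if there is no such law.

**Problem 1.** Find the least budget that guarantees success, and the order of $J_{\rm rel}(k)$ and $J_{\rm all}(k)$.

For a fraction $\kappa\in(0,1)$ of targets, define
$$q=\frac{\kappa}{\lambda+\mu\kappa},\quad \omega=\frac{\lambda}{\lambda+\mu\kappa},\quad \nu=\mu(1-\kappa),\quad \Delta=\frac{\frac{1+\theta}2-q-\theta\kappa}{\omega+\theta}.$$
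Then $\omega=1-\mu q\ge\lambda$ and $1-\nu\ge\lambda$. For $Q=q+\omega u$ and any $m$,
$$\mu Q+(1-\mu Q)\kappa+\lambda m=q+\omega\big(\nu u+(1-\nu)m\big).\tag{2}$$

Since $q+\theta\kappa$ increases with $\kappa$, the function $\Delta$ has a unique zero $\rho$, which lies in $(0,1/2)$. This is the complete-graph threshold of [3], [4]. Let $q_\rho,\omega_\rho$ be the values at $\kappa=\rho$. Let $\varphi$ be the standard normal density, and let $\tau>0$ satisfy $\int_\tau^\infty\varphi=\rho$. Set
$$\varepsilon=\Big(\frac{\varphi(\tau)^2(1-p)}{d}\Big)^{1/3},\qquad r=\sqrt{\frac{\log n}{d}},\qquad \sigma=\frac{\omega_\rho+\theta}{\omega_\rho^2/\lambda+\theta}\,\varepsilon n,$$
$$k_{\rm c}=\rho n-3^{1/3}\sigma,\qquad k_{\rm v}=\rho n-(27/4)^{1/3}\sigma .$$

Throughout, $n$ is large and constants depend only on $\lambda,\beta,p_0,\alpha$. The abbreviation w.h.p. refers to the choice of the network. We use freely that $d^{-1/2}=\Theta(\varepsilon^{3/2})=o(r)$ and $r=o(\varepsilon)$. Since $dq/d\kappa=\omega^2/\lambda$, for $\kappa=\rho+O(\varepsilon)$ we have
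$$\Delta=\varepsilon\,(\rho-\kappa)n/\sigma+O(\varepsilon^2).\tag{3}$$

An integer budget $k$ is *central* if $\rho n-1.95\sigma\le k\le\rho n-1.1\sigma$. This range contains $k_{\rm c}$ and $k_{\rm v}$. If $k$ is central and $\kappa=k/n+O(r)$, then $\varepsilon\le\Delta\le2\varepsilon$.

The two constants have an informal explanation. Let $\kappa+f_i$ be the fraction of targets among the neighbors of $i$. Once a fraction $m$ of further agents has switched, agent $i$ follows if $f_i+m>\Delta$. On a small group of agents, the controller can arrange any excess $f$ with $\|f\|^2\le\varepsilon^3$. A constant set must provide the whole staircase $f_i=\Delta-i/n$ at once, which costs $\Delta^3/3$. A moving set only needs the excess $\Delta-m$ on about $mn$ agents at a time, which costs at most $\max_{0\le m\le\Delta}m(\Delta-m)^2=4\Delta^3/27$.

### C. Preliminary Results

The six lemmas below are proved in the Appendix. The first is the usual comparison principle for monotone dynamics; see also [4], [5].

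**Lemma 1.** The synchronous trajectory $z^C(t)$ with constant target set $C$ is nondecreasing. For any activation sequence, if $C(t)\subseteq C$ for all $t$, then $z(t)\le z^C(t)$. For a window sequence with $C(t)\equiv C$, we have $z(t)\ge z^C(j)$ for $t\ge jT$.

Define $E$ by $Ev=Wv-\bar v$, and let $S=I_{3\varepsilon}$.

- A *test vector* is supported on $\ell\in[\varepsilon n/2,2\varepsilon n]$ agents. Its nonzero entries are either all equal to $\varepsilon$, or are $1/n,\dots,\ell/n$ in some order.
- A *profile* is a vector $f$ supported on $S$, with $0\le f\le2\varepsilon/\alpha$ and $\|f\|^2\le\varepsilon^3$.
- At budget $k$, a set $C$ *carries* a profile $f$ if $C\cap S=\emptyset$, $|C|\le k$ and $W1_C\ge k/n+f-K_1r$. Here $K_1$ is the constant in the next lemma.

**Lemma 2.** There is a constant $K_1$ such that, for any deterministic family of at most $n^2$ profiles, the following hold w.h.p.

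(i) $\|Ev\|=O(\varepsilon^{3/2})\|v\|$ for all $v$, and $W1_{[j]}\ge j/n-O(r)$ for all $j$.

(ii) For every set $U$ and all labels $t_i\in[n]$, the sets $U_i=\{j\in U:t_j<t_i\}$ satisfy $\sum_{i\in U}((E1_{U_i})_i)_+=O(r|U|)$.

(iii) For every test vector $g$ and every set $C$ with $|C|\le\rho n$,
$$\langle g,E1_C\rangle\le\varepsilon^{3/2}\|g\|+O(\varepsilon^2r).$$

(iv) For each central $k$ there are sets $C_f$, indexed by the family, such that every *hybrid* $(C_{f'}\cap[j])\cup(C_f\setminus[j])$, $0\le j\le n$, carries $\min(f,f')$. In particular, $C_f$ carries $f$.

The profiles used below do not depend on the network, and there are fewer than $n^2$ of them over all budgets. From now on we fix a network satisfying Lemma 2 for this family.

Let $L(t)$ be the set of agents that were targeted at their latest activation before time $t$. Let $M(t)$ be the set of those that were willing at that activation, and let $e_i(t)$ be the value of $|(E\eta)_i|$ at that activation. An agent not yet activated lies in neither set and has $e_i=0$. Each of the processes $v=\xi,\eta,1_L,1_M,e$ starts at zero and updates its active entries to those of $\hat v=\hat\xi,\hat\eta,1_{C(t)},1_{N(t)},|E\eta(t)|$, respectively.

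**Lemma 3.** Under random activation and any law, with probability at least $1-n^{-2}$, these five processes satisfy
$$\big|Wv(t+1)-(1-\alpha)Wv(t)-\alpha W\hat v(t)\big|\le3r\qquad(t<n^2),\tag{4}$$
and the same bounds hold with the average in place of $W$.

We call the activation *regular* on this event. In statements about regular activation, times are at most $n^2$ if $\alpha<1$. They are unrestricted if $\alpha=1$, because (4) then always holds.

For the constructions, we say that a pair $(\xi,\eta)$ has *level* $h\in\mathbb R^n$ if
$$W\xi>\kappa+h\quad\text{and}\quad W\eta>q+\omega h .$$
By (1), $h_i\ge\Delta$ then forces $\hat\xi_i=1$. Every state has level $-1/\lambda$. For $C\cap S=\emptyset$, $0\le m\le3\varepsilon$ and $u\le m$, put
$$z(C,m,u)=\big(1_C+1_{I_m},\ \ 1_C+\mu(q+\omega u)(1-1_C)+\lambda1_{I_m}\big).$$
This pair is nondecreasing in $C$, $m$ and $u$.

**Lemma 4.** There is a constant $K_0$ such that the following hold for central $k$ and $\kappa=k/n-K_0r$. Let $C$ carry $f$, and let $m,u$ be as above.

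(a) If a state has a level $h\ge u$ with $h\ge\Delta$ on $I_m$, then its response with target set $C$ is at least $z(C,m,u)$.

(b) The pair $z(C,m,u)$ has level $f+u+\lambda(m-u)+r$.

(c) Under regular activation, if $z(t)$ is as in (a) and $C(t)=C$, then $z(t+1)$ has level $(1-\alpha)h+\alpha\big(f+u+\lambda(m-u)\big)+r$.

(d) If the latest update of every agent was a response to a state of level $\Delta$, then $\xi=1$ from then on, whatever the input.

(e) If a law reaches level $\Delta$ by time $n$ whenever the activation is regular, then with probability at least $1-1/n$ we have $\xi(t)=1$ for all $t\ge2n$, whatever the later input.

The last two lemmas serve the lower bounds.

**Lemma 5.** Let $k$ be central, $\kappa=k/n$, $0\le m\le2\varepsilon$ and $Q=q+\omega m+O(r)$. Suppose that, for some sets $L,M$ and some vector $e$,
$$\xi\le1_L+1_M,\qquad \eta\le\mu Q+(1-\mu Q)1_L+\lambda1_M+e,\tag{5}$$
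where $|M|/n\le m+O(r)$ and $\bar e=O(r)$. Then every willing agent $i$ satisfies
$$(W1_L)_i+O\big(((E1_M)_i)_++|(Ee)_i|\big)\ge\kappa+\Delta-m-O(r).$$

**Lemma 6.** Suppose that a law with budget at most $\rho n$ reaches $\xi=1$ under regular activation. Let $t^*$ be the first time at which $\bar\eta+\theta\bar\xi>\frac{1+\theta}2-\frac{\lambda\varepsilon}3$. Then, for a constant $c>0$, we have $t^*\ge c\log d$, and $|C(t^*-j)|\ge\rho n/2$ for $1\le j\le c\log d$. In particular, the effort is $\Omega(n\log d)$.

**Remark 1.** It suffices to prove the theorems below for central budgets. Impossibility passes to smaller budgets, and constructions pass to larger ones. Between the central range and $\rho n$, the claimed efforts are $\Theta(n\log d)$, and Lemma 6 gives the lower bound. We take $\kappa=k/n$ in lower bounds and $\kappa=k/n-K_0r$ in constructions.

## III. Constant and Release-Only Inputs

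Part (i) of the next theorem provides the baseline. Part (ii) shows that a nearly minimal target set must be held for a long time, whatever rule is used to release it.

**Theorem 1.** Under Assumption 1, there is a constant $K$ such that w.h.p. the following hold for every integer budget $k=k_{\rm c}+s\le\rho n$.

(i) If $s\le-Krn$, no release-only law with budget $k$ reaches $\xi=1$, for any activation sequence. If $s\ge Krn$, a constant law with budget $k$ succeeds for every window sequence.

(ii) Under random activation, $J_{\rm rel}(k)=\Omega\big(n\log d+n\sigma/(|s|+rn)\big)$. If $s\ge Krn$, then
$$J_{\rm rel}(k)=\Theta\big(n\log d+n\sigma/s\big).$$

*Proof.* Put $\delta=3^{1/3}\varepsilon-\Delta$. By (3), $\delta=\varepsilon s/\sigma+O(r)$.

*Construction.* For $s\ge Krn$ with $K$ large, we have $\delta=\Theta(s/n)$ and $\delta\ge r$. The vector $f_i=(3^{1/3}\varepsilon-i/n)_+$ is a profile. Target a set that carries it.

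Suppose that the state has level $f+u$ with $u<\Delta$. This holds initially with $u=-2/\lambda$. Let $m=(u+\delta/2)_+$. On $I_m$ we have $f+u\ge\Delta+\delta/2-1/n\ge\Delta$. By Lemma 4(c), under regular activation the next state has level $f+u'$, where
$$u'=u+\alpha\lambda\max(-u,\delta/2).$$
Level $\Delta$ is therefore reached in $O(\log d+\varepsilon/\delta)$ steps. Switching off then gives the upper bound in (ii), by Lemma 4(e). Keeping the input on, the case $\alpha=1$ and Lemma 1 give the second claim in (i).

*Lower bound.* Suppose that a release-only law reaches $\xi=1$. Enlarge $C(0)$ to a set $C$ of size $k$. By Lemma 1, the trajectory $z^C$ also reaches $\xi=1$, and we study this trajectory first.

Let $A(t)$ be the set of agents outside $C$ with $\xi_i(t)=1$, and let $m(t)=|A(t)|/n$. Since $z^C$ is nondecreasing,
$$\eta_i(t)\le\mu(W\eta(t))_i+\lambda\xi_i(t)\qquad(i\notin C).\tag{6}$$
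Averaging and using Lemma 2(i) gives $\bar\eta\le\kappa+\nu\bar\eta+\lambda m(t)+O(r)$, that is,
$$\bar\eta(t)\le q+\omega m(t)+O(r).\tag{7}$$

For $0\le j\le\lceil\Delta/r\rceil$, let $t^{(j)}$ be the last time with $m(t)\le jr$. Put $e^{(j)}=|E\eta(t^{(j)})|$ and $w=\max_j|Ee^{(j)}|$. By Lemma 2(i), each $e^{(j)}$ has average $O(r)$, and $\|w\|=O(\varepsilon^3\sqrt{\varepsilon/r})$.

Let $\ell=\lfloor\Delta n\rfloor$. List as $i_1,\dots,i_\ell$ the first $\ell$ agents outside $C$ that switch, in order of switching. Suppose that $i_a$ switches between times $t$ and $t+1$. Put $n_a=|A(t)|\le a-1$ and $j=\lceil m(t)/r\rceil$. By monotonicity and (7),
$$W\eta(t)\le W\eta(t^{(j)})\le Q+e^{(j)},\qquad Q=q+\omega m(t)+O(r).$$
By (6), condition (5) holds with $L=C$, $M=A(t)$ and $e=e^{(j)}$. Lemma 5 gives
$$(E1_C)_{i_a}+O\big(((E1_{A(t)})_{i_a})_++w_{i_a}\big)\ge\Delta-n_a/n-O(r).\tag{8}$$

Let $g$ be the test vector with $g_{i_a}=(\ell+1-a)/n$. Multiply (8) by $g_{i_a}/n$ and sum over $a$. The terms with $E1_{A(t)}$ contribute $O(\varepsilon^2r)$, by Lemma 2(ii) with the ranks of the switching times as labels. Also $\langle g,w\rangle=O(\varepsilon^5r^{-1/2})=O(\varepsilon^2r)$. Since $\Delta-n_a/n\ge g_{i_a}+(a-1-n_a)/n$, Lemma 2(iii) yields
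$$\|g\|^2+\frac1{n^2}\sum_{a}g_{i_a}(a-1-n_a)\le\varepsilon^{3/2}\|g\|+O(\varepsilon^2r).\tag{9}$$

Let $\ell'=\lceil\ell/2\rceil$, and let $t_0$ be the first time with $|A(t)|\ge\ell'$. The sum $\sum_{a\le\ell'}(a-1-n_a)$ counts the pairs among the first $\ell'$ agents that switch simultaneously. By convexity, it is at least $\ell'^2/(2t_0)-\ell'/2$. For these agents $g_{i_a}\ge\ell/(2n)$. Moreover, $\|g\|^2=\Delta^3/3+O(\varepsilon^2/n)$. Dividing (9) by $\varepsilon^2$ therefore gives, for a constant $c>0$,
$$c\,\varepsilon/t_0\le\delta+O(r).$$
This proves the first claim in (i). It also shows that $t_0=\Omega(\sigma/(|s|+rn))$.

For $t<t_0$ we have $m(t)<\Delta/2$, so (7) gives $\bar\eta+\theta\bar\xi\le\frac{1+\theta}2-\frac{\lambda\varepsilon}3$. By Lemma 1, the same bound holds under the release-only law. Hence $t^*\ge t_0$ in Lemma 6. Under regular activation, that lemma gives $|C(t^*-1)|\ge\rho n/2$, and all earlier target sets are at least as large. The effort is thus at least $\rho n\,t^*/2$, where $t^*\ge t_0$ and $t^*=\Omega(\log d)$. ∎

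## IV. Inputs with Retargeting

We now allow arbitrary control laws.

**Theorem 2.** Under Assumption 1, there is a constant $K$ such that the following hold w.h.p.

(i) If $k\le k_{\rm v}-Krn$, no law with budget $k$ ever reaches $\xi=1$ under synchronous activation. Under random activation, any such law reaches $\xi=1$ by time $n^2$ with probability at most $n^{-2}$.

(ii) If $k\ge k_{\rm v}+Krn$, then for every $T$ there is an open-loop law with budget $k$ and finite effort that succeeds for every sequence with window $T$.

**Theorem 3.** Under Assumption 1 and random activation, there is a constant $K$ such that w.h.p., for every integer budget $k=k_{\rm v}+s\le\rho n$ with $s\ge Krn$,
$$J_{\rm all}(k)=\Theta\big(n\log d+n\sqrt{\sigma/s}\,\big).$$
The upper bound is attained by an open-loop law with success probability at least $1-1/n$.

In this section we put $\delta=(27/4)^{1/3}\varepsilon-\Delta$. For $k=k_{\rm v}+s$, (3) gives $\delta=\varepsilon s/\sigma+O(r)$. If $s\ge Krn$ with $K$ large, then $\delta=\Theta(s/n)$ and $\delta$ exceeds any prescribed multiple of $r$.

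### A. Lower Bounds for All Laws

A changing target set leaves traces in the opinions. The next result shows that, while few agents are willing, these traces do not accumulate.

**Proposition 1.** Consider a law with central budget $k$ under regular activation. Let $0\le m\le2\varepsilon$, and suppose that $|N(t')|\le mn$ for all $t'<t$. Then $|L(t)|/n\le\kappa+O(r)$ and $\xi(t)\ne1$. Moreover, there is a vector $w$ with $\|w\|=O(\varepsilon^2)$ such that
$$(E1_{L(t)})_i+w_i\ge\Big(\kappa-\frac{|L(t)|}n\Big)+\Delta-m-O(r)\qquad\text{for all }i\in N(t).\tag{10}$$

*Proof.* By Lemmas 2(i) and 3, at all times up to $t$,
$$|L|/n\le\kappa+O(r),\qquad |M|/n\le m+O(r),\qquad \bar e=O(r).$$
Since $\xi\le1_L+1_M$, we have $\xi(t)\neq1$.

Let $Q=q+\omega m+K'r$, with $K'$ a constant to be chosen. If $\bar\eta\le Q$ at all times before some $t'\le t$, then (5) holds at time $t'$, by (1) applied at each agent's latest activation. Averaging (5) and using (2) gives
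$$\bar\eta(t')\le q+\omega m+\nu K'r+O(r),$$
with an implied constant independent of $K'$. Since $\nu\le\mu<1$, this is at most $Q$ for $K'$ large. By induction, (5) holds at time $t$.

Lemma 5 now gives (10), with $w$ a constant multiple of $|E1_M|+|Ee|$. We have $\|1_M\|^2=O(\varepsilon)$ and $\|e\|^2\le\bar e=O(r)$, so Lemma 2(i) gives $\|w\|=O(\varepsilon^2)$. ∎

*Proof of Theorem 2(i) and of the lower bound in Theorem 3.* Suppose that $\xi=1$ is reached under regular activation. Let $m_t=\max_{t'<t}|N(t')|/n$, with $m_0=0$. By Proposition 1, $m_t>2\varepsilon$ when $\xi(t)=1$.

Take $m\in[\varepsilon/2,\varepsilon]$, and let $t$ satisfy $m_t\le m<m_{t+1}$. Then $N(t)$ contains a set $U$ of $\lceil mn\rceil$ agents. Apply Proposition 1 with $m_t$ in place of $m$, and average (10) over $U$. The average of $w$ is $O(\varepsilon^{3/2})$, by the Cauchy–Schwarz inequality. Lemma 2(iii), with $g=\varepsilon1_U$, gives
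$$\Big(\kappa-\frac{|L(t)|}n\Big)+\Delta-m_t\le\sqrt{\varepsilon^3/m}+O(r).$$
Writing $F(m)=m+\sqrt{\varepsilon^3/m}$, we conclude that
$$0\le m-m_t\le F(m)-\Delta+O(r),\qquad |L(t)|\ge(\rho-O(\varepsilon))n.\tag{11}$$

The function $F$ is minimal at $m_*=4^{-1/3}\varepsilon$, where $F(m_*)=(27/4)^{1/3}\varepsilon$. Taking $m=m_*$ gives $\delta\ge-O(r)$. Together with Lemma 3, this proves Theorem 2(i).

Now let $r\le\delta\le\varepsilon$. The interval $[m_*,m_*+\sqrt{\delta\varepsilon}/3]$ lies in $[\varepsilon/2,\varepsilon]$. On it $F-\Delta=O(\delta)$, because $F''=O(1/\varepsilon)$. By (11), each interval $[m_t,m_{t+1})$ covers a part of it of length $O(\delta)$. Hence there are $\Omega(\sqrt{\varepsilon/\delta})$ distinct times $t$ with $|L(t)|\ge(\rho-O(\varepsilon))n$. At each of them, Lemma 3 gives
$$\sum_{t'<t}\alpha(1-\alpha)^{t-1-t'}|C(t')|\ge|L(t)|-O(rn)\ge\rho n/2 .$$
When we sum over these times, each $|C(t')|$ receives total weight at most one. The effort is therefore $\Omega(n\sqrt{\sigma/s})$. Lemma 6 supplies the term $n\log d$. ∎

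### B. Matching Control Laws

For an unknown window sequence, we change the target set one agent at a time, so that no activation order can undo the progress made.

*Proof of Theorem 2(ii).* We use the following step repeatedly. Suppose that the state is at least $z(C,m,u)$, and that this pair has a level $h\ge u'$ with $h\ge\Delta$ on $I_{m'}$. Here $u\le u'\le m'$ and $m\le m'\le3\varepsilon$. Target a set $C'\supseteq C$, disjoint from $S$, for $T$ steps. By Lemma 4(a), whose proof needs only $C'\cap S=\emptyset$, every update gives at least the corresponding entry of $z(C',m',u')\ge z(C,m,u)$. So the initial bound persists, and at the end the state is at least $z(C',m',u')$.

Let $\ell=\lceil\Delta/r\rceil$, and put $f_j=(\Delta-jr)1_{I_{(j+1)r}}$ for $0\le j<\ell$. For $K$ large,
$$\|f_j\|^2\le4\Delta^3/27+O(\varepsilon^2r)\le\varepsilon^3,$$
so these vectors are profiles. Write $C_j=C_{f_j}$.

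First target $C_0$. After one window the state is at least $z(C_0,0,-1/\lambda)$. By Lemma 4(b), each further window raises the last argument from $u$ to $\min(0,u+r)$. After finitely many windows the state is at least $z(C_0,0,0)$.

Suppose that the state is at least $z(C_j,jr,jr)$, and put $m=(j+1)r$. This pair has level $f_j+m$, so one more window with $C_j$ yields $z(C_j,m,m)$.

If $j+1<\ell$, we then move from $C_j$ to $C_{j+1}$ through their hybrids, holding each for one window. Consecutive hybrids $H,H'$ differ in at most one agent, so $H\cap H'$ is one of them. It carries $\min(f_j,f_{j+1})=(\Delta-m)1_{I_m}$. Thus $z(H\cap H',m,m)$ has a level that is at least $m$ everywhere and at least $\Delta$ on $I_m$. The step above therefore turns the bound $z(H,m,m)$ into $z(H',m,m)$. We arrive at $z(C_{j+1},m,m)$.

Finally the state is at least $z(C_{\ell-1},\ell r,\ell r)$, which has level $\Delta$. After one more window with $C_{\ell-1}$, Lemma 4(d) applies and the broadcast can stop. ∎

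Under random activation, the whole target set can be replaced at every step. Define
$$\psi(u)=c_0\Big(\delta+\frac{(u-\Delta/3)^2}{\varepsilon}\Big),\qquad c_0=\frac{\alpha^2}{60}.$$

> **Algorithm 1: Retargeting law**
>
> 1. Target a set carrying the zero profile for $\lceil K_2\log d\rceil$ steps, where $K_2$ is a large constant. Set $u=m=0$.
> 2. While $u<\Delta$:
>    - Set $u'=u+\alpha\lambda(m-u)$ and $m'=u'+\psi(u')$.
>    - For one step, target a set carrying $f=(\Delta-u)\big(1_{I_m}+\alpha^{-1}1_{I_{m'}\setminus I_m}\big)$.
>    - Replace $(u,m)$ by $(u',m')$.
> 3. Stop broadcasting.

*Proof of the upper bound in Theorem 3.* We first check that each $f$ is a profile. On $[0,3\varepsilon]$ we have $1/n\le\psi\le10c_0\varepsilon$ and $|\psi'|\le6c_0$. In every iteration, $u\le u'\le m\le u+\psi(u)$. Hence $\psi\le2\psi(u)$ on $[u,u']$, $m'-m\le2\psi(u)$, and $m,m'\le3\varepsilon$. It follows that
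$$\|f\|^2\le(\Delta-u)^2u+20\alpha^{-2}\varepsilon^2\psi(u).$$
On the other hand, for $0\le u\le\Delta$,
$$\varepsilon^3-(\Delta-u)^2u=\Big(\varepsilon^3-\frac{4\Delta^3}{27}\Big)+\Big(u-\frac\Delta3\Big)^2\Big(\frac{4\Delta}3-u\Big)\ge\frac{\varepsilon^2\psi(u)}{3c_0}.$$
Thus $\|f\|^2\le\varepsilon^3$. Clearly also $0\le f\le2\varepsilon/\alpha$.

Assume now that the activation is regular. In step 1, Lemma 4(c) with $m=0$ turns level $u\le0$ into level $(1-\alpha\lambda)u+r$. So the state has level $0$ at the end of this step.

In step 2, the state always has the level $h$ that equals $\Delta$ on $I_m$ and $u$ elsewhere. Indeed, the level given by Lemma 4(c) is at least $u'$ everywhere. On $I_m$ it is at least $(1-\alpha)\Delta+\alpha\Delta$. On $I_{m'}\setminus I_m$ it is at least $u+\alpha\cdot\alpha^{-1}(\Delta-u)=\Delta$. The loop therefore ends at level $\Delta$.

In every iteration after the first, $u'-u=\alpha\lambda\psi(u)$, so $\int_u^{u'}1/\psi\ge\alpha\lambda/2$. Since $\int_{\mathbb R}1/\psi=O(\sqrt{\varepsilon/\delta})$, there are $O(\sqrt{\sigma/s})$ iterations. Each costs at most $n$, and Lemma 4(e) completes the proof. ∎

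### C. The Gain Requires Actions to Switch Back

The controller of [5] is designed so that no action switches back. This requirement alone rules out a gain of order $\sigma$ in the budget.

**Theorem 4.** Under Assumption 1 and synchronous activation, for every fixed $c>0$, w.h.p. no law with budget $k\le k_{\rm c}-c\sigma$ reaches $\xi=1$ along a trajectory on which $\xi(t)$ is nondecreasing.

*Proof.* Consider such a trajectory for a central budget. Fix an integer $P\ge7$, on which implied constants may now depend. For $j\in[P]$, let $t_j$ be the first time with $|N(t)|>j\Delta n/P$. These times exist by Proposition 1. Put $L_j=L(t_j)=C(t_j-1)$.

Apply (10) at time $t_j$ with $m=j\Delta/P$. Its left side is a vector of norm $O(\varepsilon^{3/2})$, and the inequality holds for more than $\varepsilon n/P$ agents. Hence $0\le\kappa-|L_j|/n=O(\varepsilon)$.

By monotonicity, the agents of $L_j$ still have $\xi_i=1$ at time $t_P$. So $L_j\subseteq L_P\cup N(t_P-1)$, and $|L_j\setminus L_P|\le\Delta n$. By the size bounds, the symmetric difference of $L_j$ and $L_P$ has $O(\varepsilon n)$ elements. Lemma 2(i) gives $\|E1_{L_j}-E1_{L_P}\|=O(\varepsilon^2)$.

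By (10) and Chebyshev's inequality, all but $O(\varepsilon^2n)$ agents of $N(t_j)$ therefore satisfy
$$(E1_{L_P})_i\ge\Delta-(j+1)\Delta/P.$$

Let $\ell=\lfloor(1-3/P)\Delta n\rfloor-1$. For $a\in[\ell]$, choose $j$ with $(j-2)\Delta n/P<a\le(j-1)\Delta n/P$. At least $a$ agents satisfy the last inequality. So the $a$-th largest entry of $E1_{L_P}$ is at least $(1-3/P)\Delta-a/n\ge(\ell+1-a)/n$.

Let $g$ be the test vector with entry $(\ell+1-a)/n$ at the position of the $a$-th largest entry. By Lemma 2(iii),
$$\|g\|^2\le\langle g,E1_{L_P}\rangle\le\varepsilon^{3/2}\|g\|+O(\varepsilon^2r).$$
Thus $(1-3/P)\Delta\le3^{1/3}\varepsilon+O(r)$. For $P$ large, (3) gives $k>k_{\rm c}-c\sigma$. ∎

## V. Comparison of the Two Approaches

Let $k^*$ be the size of a smallest constant target set that succeeds for window sequences. The design in [5] aims to start from such a set.

**Corollary 1.** Under Assumption 1 and random activation, w.h.p.
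$$J_{\rm rel}(k^*)=\Omega\big(n\,d^{1/6}/\sqrt{\log n}\,\big),\qquad J_{\rm all}(k^*)=\Theta(n\log d).$$
The ratio $J_{\rm rel}(k^*)/J_{\rm all}(k^*)$ tends to infinity. For fixed $p$, it is $\Omega(n^{1/6}/\log^{3/2}n)$.

*Proof.* By Theorem 1(i), $k^*=k_{\rm c}+O(rn)$, so $k^*-k_{\rm v}=\Theta(\sigma)$. Apply Theorems 1(ii) and 3, and note that $\sqrt{\log n}\le d^{1/8}$. ∎

Algorithm 3 of [5] removes at most one target per revision, so it spends $\Omega(n^2)$ before it switches off. Corollary 1 shows that no faster release rule, and no better use of the state, can close the gap to retargeting at the same budget.

For the parameters $(\lambda,\beta)=(0.4,0.6)$ and $p=0.3$ used in [5], we obtain $\rho\approx0.356$ and
$$\rho n-k_{\rm c}\approx0.74\,n^{2/3},\qquad \rho n-k_{\rm v}\approx0.97\,n^{2/3}.$$
These values are asymptotic. The error term $O(\sqrt{n\log n})$ is not negligible at the size $n=200$ simulated there.

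**Remark 2.** The analysis of Algorithm 1 applies from any initial state. A controller can check every $2n$ steps whether the condition of Lemma 4(d) holds, and restart if it does not. It then succeeds with probability one, as required in [5], with the same budget and an expected effort of the same order.

**Remark 3.** The effort bounds depend on the budget restriction. By (4), broadcasting to all agents reaches level $\Delta$ in $O(1)$ steps, with effort $O(n)$.

## VI. Conclusion

We quantified the benefit of retargeting for identical agents on Erdős–Rényi networks. It leaves the leading term of the required budget unchanged and multiplies the second term by $(3/2)^{2/3}$. Under random activation and for fixed $p$, it reduces the effort at budget $k^*$ by a polynomial factor. Open-loop laws attain both gains.

Three questions remain open. Our lower bound on $J_{\rm rel}(k^*)$ has no matching upper bound, because Theorem 1(ii) is tight only for $s\ge Krn$. We have not optimized the effort for worst-case window sequences. Finally, graded inputs and distinct network layers are not covered.

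## Appendix

*Proof of Lemma 1.* The response is nondecreasing in the state and in the target set. Since $z^C(1)\ge z^C(0)$, the trajectory $z^C$ is nondecreasing. If $z(t)\le z^C(t)$, then both $z(t)$ and its response are at most $z^C(t+1)$, which gives the second claim. If $z(t)\ge z^C(j)$ from time $jT$ on, then every later update gives at least the corresponding entry of $z^C(j+1)$. All agents have updated by time $(j+1)T$, which gives the third claim. ∎

*Proof of Lemma 2.* We use two standard estimates.

- By Bernstein's inequality, a sum of independent indicators with mean at most $\ell d$ deviates from its mean by more than $K\ell dr$ with probability at most $2n^{-K^2\ell/3}$, provided $Kr\le1$. We call this the tail bound.
- By the Berry–Esseen theorem, a sum of independent centered variables bounded by $O(\varepsilon)$, with total variance $1-O(\varepsilon^2)$, has a distribution function within $O(\varepsilon)$ of the standard normal one.

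(i) By the tail bound, w.h.p. all degrees are $d(1+O(r))$. Hence, for every set $U$,
$$(W1_U)_i=(B1_U)_i/d+O(r).\tag{12}$$
The tail bound and a union bound over $i,j$ give the second claim.

For the first claim we use [12, Theorem 5.2], which implies that $\|B-\mathbb EB\|_{\rm op}=O(\sqrt{np})$ w.h.p. when $np\ge\log n$. Let $D$ be the diagonal degree matrix, and let $\Pi$ be the matrix with all entries $1/n$. Then $E=D^{-1}(B-d\,\Pi)(\mathrm{Id}-\Pi)$, so $\|E\|_{\rm op}=O(d^{-1/2})$.

(ii) Fix a set $U$ of size $\ell$, its labels, and a subset $U'\subseteq U$. The sum $\sum_{i\in U'}(B1_{U_i})_i$ involves each unordered pair at most once. It is thus binomial, with mean $p\sum_{i\in U'}|U_i|\le\ell d$. There are at most $(2n^2)^\ell$ choices. By the tail bound, w.h.p. each of these sums exceeds its mean by $O(\ell dr)$ at most. Take for $U'$ the indices of the positive terms, and use (12).

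(iii) Fix a test vector $g$ with support $U$. Define
$$b=\frac{g}{\sqrt{d(1-p)}\,\|g\|},\qquad Z_j=\sum_{i\in U}b_i(B_{ij}-p)\quad(j\notin U).\tag{13}$$
The $Z_j$ are independent and identically distributed, with mean zero and variance one, and $b_i=O(\varepsilon)$. By the Berry–Esseen and Chebyshev inequalities, their tail at $u>0$ is within $\min(O(\varepsilon),u^{-2})$ of the normal tail. Integrating gives
$$\mathbb E(Z_j-\tau)_+=\varphi(\tau)-\tau\rho+O(\sqrt\varepsilon).$$

Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\exp(Z_j)\le\exp(1)$. Bernstein's inequality for subexponential variables then shows that $\sum_j(Z_j-\tau)_+$ exceeds its mean by $nu$ with probability at most $\exp(-cnu^2)$, for $0\le u\le1$.

There are $\exp(O(\varepsilon n\log n))$ test vectors. Take for $u$ a large multiple of $\sqrt{\varepsilon\log n}=\Theta(r/\varepsilon)$. Then w.h.p., for all test vectors and all $C$ with $|C|\le\rho n$,
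$$\sum_{j\in C\setminus U}Z_j\le\tau\rho n+\sum_{j\notin U}(Z_j-\tau)_+\le n\big(\varphi(\tau)+O(r/\varepsilon)\big).$$
By (12),
$$\langle g,E1_{C\setminus U}\rangle=\sqrt{\frac{1-p}d}\,\frac{\|g\|}n\sum_{j\in C\setminus U}Z_j+O(\varepsilon^2r)\le\varepsilon^{3/2}\|g\|+O(\varepsilon^2r).$$
Finally, (i) gives $\langle g,E1_{C\cap U}\rangle=O(\varepsilon^{7/2})=O(\varepsilon^2r)$.

(iv) Increasing the entries of each profile within $[0,2\varepsilon/\alpha]$, we may assume that $\|f\|^2=\varepsilon^3$. Define $b$ and $Z_j$ by (13), with $g=f$ and $U=S$. Let $Y_j$ be independent auxiliary variables, uniform on $[0,\sqrt\varepsilon]$, and set
$$C_f=\{j\notin S:Z_j+Y_j>\tau_f\}.$$
Choose $\tau_f$ so that each $j\notin S$ is included with probability
$$\kappa'=\frac{k-3rn}{n-|S|}=\rho+O(\varepsilon).$$
By the Berry–Esseen theorem, $\tau_f=\tau+O(\sqrt\varepsilon)$.

For $i\in S$, let $Z'=Z_j-b_i(B_{ij}-p)$, which is independent of $B_{ij}$. The density of $Z'+Y_j$ at $u$ is
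$$\varepsilon^{-1/2}\,\mathbb P(u-\sqrt\varepsilon<Z'\le u)=\varphi(u)+O(\sqrt\varepsilon).$$
So the conditional probabilities of $j\in C_f$ given $B_{ij}=1$ and given $B_{ij}=0$ differ by $b_i(\varphi(\tau)+O(\sqrt\varepsilon))$. Since $(1-p)\varphi(\tau)b_i=f_i$, we get
$$\mathbb P(j\in C_f\mid B_{ij}=1)=\kappa'+f_i+O(\varepsilon^{3/2}).$$
For $i\notin S$ and $i\ne j$, the same holds by independence, with $f_i=0$.

Let $H$ be a hybrid of $C_f$ and $C_{f'}$. Whether $j\in H$ depends only on $Y_j$ and on the edges between $j$ and $S$. Thus $|H|$ is a sum of independent indicators with mean $k-3rn$. By Hoeffding's inequality, it exceeds $k$ with probability at most $n^{-18}$.

Likewise, $(B1_H)_i$ is a sum of independent indicators. Its mean is at most $d$ and at least $d\,(k/n+\min(f_i,f'_i)-O(r))$. The tail bound, a union bound over the $O(n^7)$ choices of $k,f,f',j,i$, and (12) complete the proof. The constants do not depend on the family. ∎

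*Proof of Lemma 3.* Condition on the past and on $C(t)$. The expression in row $i$ of (4) is
$$\sum_jW_{ij}\big((1_{R(t)})_j-\alpha\big)(\hat v_j-v_j).$$
Here $|\hat v_j-v_j|\le1$ and $\sum_jW_{ij}^2\le2/d$. By Hoeffding's inequality, its absolute value exceeds $3r$ with probability at most $2n^{-9}$. The same holds for the weights $1/n$. A union bound concludes the proof. ∎

*Proof of Lemma 4.* Part (a) follows directly from (1).

For (b), put $Q=q+\omega u$, so that $1-\mu Q\ge\omega(1-3\varepsilon)$. We have $W1_C\ge\kappa+f+(K_0-K_1)r$ and $W1_{I_m}\ge m-O(r)$. By (2), and since $\varepsilon f=O(r)$, the pair $(\xi,\eta)=z(C,m,u)$ satisfies
$$W\xi\ge\kappa+f+m+(K_0-O(1))r,$$
$$W\eta\ge q+\omega\big(f+\nu u+(1-\nu)m+(K_0/2-O(1))r\big).$$
Moreover, $m\ge\nu u+(1-\nu)m\ge u+\lambda(m-u)$. For $K_0$ large, the pair thus has level $f+u+\lambda(m-u)+4r/(\alpha\lambda)$. This proves (b). Combined with (a), (4) and $\omega\ge\lambda$, this stronger level also proves (c).

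For (d), the response to a state of level $\Delta$ satisfies, for any target set,
$$\hat\xi=1,\qquad\hat\eta\ge\lambda+\mu(q+\omega\Delta).$$
These bounds exceed $\kappa+\Delta$ and $q+\omega\Delta$ by a positive constant. A state that satisfies them entrywise has level $\Delta$, so it keeps satisfying them.

For (e), the same margin and (4) show that level $\Delta$ persists under regular activation. Every agent is active at some time in $[n,2n)$ with probability at least $1-n(1-\alpha)^n$, and then (d) applies. ∎

*Proof of Lemma 5.* Put $b=1+\theta-\mu Q=\omega+\theta+O(\varepsilon)$. By (5), a willing agent $i$ satisfies
$$\tfrac{1+\theta}2\le\mu Q+b(W1_L)_i+(\lambda+\theta)\big(m+(E1_M)_i\big)+(Ee)_i+O(r).$$
By (2) and the definition of $\Delta$,
$$\mu Q+b\kappa+(\lambda+\theta)m=\tfrac{1+\theta}2-(\omega+\theta)(\Delta-m)+O(r).$$
Subtract, divide by $b$, and use $\varepsilon|\Delta-m|=O(r)$. ∎

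*Proof of Lemma 6.* We bound the number of willing agents by the spectral argument familiar from majority dynamics on expanders [11]. For $t<t^*$, a willing agent has $(E(\eta+\theta\xi))_i\ge\lambda\varepsilon/3$. By Lemma 2(i), $|N(t)|=O(\varepsilon n)$.

Put $\kappa_t=|C(t)|/n\le\rho$. The averages of $\hat\xi$ and $\hat\eta$ are then at most $\kappa_t+O(\varepsilon)$ and $\kappa_t+\mu(1-\kappa_t)\bar\eta+O(\varepsilon)$, respectively. By Lemma 3, $\bar\xi(t^*)\le\rho+O(\varepsilon)$. Also, $\zeta_t=q_\rho-\bar\eta(t)$ satisfies
$$\zeta_{t+1}\ge\chi_t\zeta_t+\alpha\lambda(\rho-\kappa_t)-O(\varepsilon)\qquad(t<t^*),$$
where $\chi_t=1-\alpha+\alpha\mu(1-\kappa_t)\in[\mu/2,1-\alpha\lambda]$. Iterating gives
$$\zeta_{t^*}\ge(\mu/2)^{t^*}q_\rho+\alpha\lambda\sum_{j=1}^{t^*}(\mu/2)^{j-1}(\rho-\kappa_{t^*-j})-O(\varepsilon).$$

Since $q_\rho+\theta\rho=(1+\theta)/2$, the definition of $t^*$ gives $\zeta_{t^*}\le O(\varepsilon)$. So each nonnegative term on the right is $O(\varepsilon)$. As $\varepsilon=\Theta(d^{-1/3})$, both claims follow. ∎
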